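# Tight Limits on Training-Time Retrieval from a Random Knowledge Base

Claude

*Autonomous unpublished manuscript*

## Abstract

An external Knowledge Base (KB) can reduce what a small model must memorize. Kang et al. (2023) prove this for a learner that never reads the KB, although their method retrieves from it throughout training. We determine how much that access can add when the $K$ documents are independent and identically distributed. Suppose the training data concern one document, have length $L^{o(1)}$, and with high probability carry at most $\log L$ bits about that document. Let $K=L^{1+\gamma}$, where $\gamma>0$ and $1/\gamma$ is not an integer. At equal model size, training-time access multiplies the expected reward by at most $\lceil1/\gamma\rceil$, up to a vanishing term, and we construct tasks attaining this factor. For next-symbol prediction on long sequences, the factor disappears. Up to explicit small overheads, and provided at least half of the KB is irrelevant, it suffices either to store one retrieved document per subpopulation or to ignore the KB in training. We also find the exact model size and memorization rates for identifying a document from memoryless observations, away from one critical KB size.

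## 1 Introduction

Small language models have little room for facts, so it is natural to keep the facts in an external KB. Knowledge-Augmented Reasoning Distillation (KARD) [1] follows this approach. It uses a teacher's rationale to retrieve passages during training and uses a reranker to find passages for new questions. Its theoretical support is that, in an abstract language problem, $n$ examples and $K$ documents require only $O(n\log K)$ memorized bits at fixed excess error.

The learner in that theorem is weaker than KARD, because only its inference algorithm reads the KB. Letting the learner read it too is an evident way to improve the theorem. If an example identifies its document, the learner can keep a pointer and discard the example. If the example leaves many candidates, the learner can still inspect them and retain just what distinguishes them. This leads to our question: *how much can a learner gain from reading a KB in which it cannot find the right document?*

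We compare each learner with its **placebo**, which is the same algorithm trained with an independently drawn KB and then deployed with the real one. The comparison holds for every architecture and every memory budget. We obtain three results.

- **The worst-case gain is an integer.** In the single-document regime of the abstract, it is exactly $\lceil1/\gamma\rceil$. Access is asymptotically worthless when $\gamma>1$. For $\gamma$ just below 1 it can double accuracy, although nearly $\sqrt K$ documents explain the training data equally well.
- **For next-symbol prediction, top-1 retrieval accounts for the gain.** In the problem of [1], with or without noise and with at least half of the KB irrelevant, any learner can be replaced by one that either stores a pointer or ignores the KB. For strings of length $d\ge\log K$ and as many examples as subpopulations, this costs $O(\sqrt{\log d/d})$ in error and $O(n\log d)$ memorized bits.
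- **Document identification has exact rates.** For memoryless, conditionally independent training and test observations, we compute the least model size and memorization on both sides of the threshold at which training-time retrieval fails.

## 2 Related Works

**Memorization.** Brown et al. [2] introduced the next-symbol problem and showed that near-optimal learners must retain much of the noise in their examples. Feldman, Kornowski and Lyu [3] derived trade-offs with sample size. Neither work has a KB. Our results allow lower bounds for learners that cannot read the KB to be transferred to learners that can.

**Knowledge-Augmented Models.** Besides [1], Houliston et al. [4] prove an advantage of external lookup over storing facts in weights. Singh et al. [5] measure the exchange between pretraining and retrieval empirically. We keep inference-time access fixed and study the additional value of access during training.

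**Compression with a Known Codebook.** A random KB is a random codebook, and the learner acts as a relay. Optimal rates are known for relays that do not know the codebook [6, 7]. The closest earlier work is by Wu and Xie [8]. They ask whether knowing a random codebook helps a relay that cannot decode, and prove that it does not help *lossless* compression of a memoryless channel's output. We treat lossy compression, arbitrary finite channels and arbitrary bounded rewards. In this generality the codebook can help, and we determine by how much.

**Proof Techniques.** We use Maurey's sampling argument [9], Rademacher contraction [10], the direct-sum embedding of information complexity [11], and the chain-rule argument of universal prediction [12]. Liu [13] previously applied suprema of random processes to a different relay problem.

## 3 Motivation: Effect of Training-Time Access on Memorization

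All random variables take finitely many values. Logarithms are binary, and $h_2$ is the binary entropy.

### 3.1 Background without Training-Time Access

In the problem of [1, 2], the instance $P=(c_1,\dots,c_N)$ consists of independent uniform strings in $\{0,1\}^d$. An example consists of a uniform index $j$ and a prefix of $c_j$ with uniform length in $[d]$. Its last symbol is the label. Each symbol is flipped independently with probability $\delta\in[0,1/2)$. The KB $S$ lists the $N$ references and $R$ further independent strings in random order, so $K=N+R$.

For $\delta=0$, Kang et al. [1, Theorem 2] construct a model $M=\mathcal A(X)$ from $n$ examples $X$ with

$$I(X;M\mid P)=O\big(\min(N,n)\log(K^2/\epsilon)\big).$$

Using $S$ at inference, its error is at most $\epsilon$ above the optimum without a KB.

We also allow $\delta>0$. Without noise, $X$ has at most $n\log(Nd)$ bits of entropy given $P$, so memorization of order $nd$ for long strings requires noise. The main regime of interest is $\log K=\Theta(d)$. Indeed, a learner that stores nothing is already within $\sqrt{\ln K/(2d)}$ of optimal, by Lemma C.1 with the position of the reference as the hint.

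### 3.2 Memorization with Training-Time Access

We first isolate one subpopulation. A **single-document task** is generated as follows.

1. Draw $S=(s_1,\dots,s_K)$ independently from a prior $\pi$, and set $c=s_J$ for a uniform index $J$.
2. Draw training data $X\sim W(\cdot\mid c)$ from a set $\mathcal X$.
3. Independently given $c$, draw a test pair $(Z,Y)\sim V(\cdot\mid c)$.

An answer $\hat y$ earns a reward $u(\hat y,Y)\in[0,1]$. An **aware** learner outputs $M=\mathcal A(X,S)$, and a **blind** learner outputs $M=\mathcal A(X)$. A learner has **size** $b$ if its output ranges over at most $2^b$ values. Define

$$\operatorname{acc}(\mathcal A)=\max_\varphi\mathbb E\,u(\varphi(Z,M,S),Y),\qquad \operatorname{mem}(\mathcal A)=I(X;M\mid c,S).$$

For blind learners, this is the memorization measure of [1]. Conditioning on $S$ stops an aware learner from hiding information by using documents as an encryption key.

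Learners may use private randomness and an independent public seed. The seed is available to $\varphi$, is conditioned on in $\operatorname{mem}$, and does not count toward size. When only size and accuracy matter, it can be fixed to its best value.

Let $p$ be the marginal law of $X$, restricted to its support. The ideal retrieval score of a document $s$ is

$$g_x(s)=W(x\mid s)/p(x).$$

Thus $\log g_X(c)$ is the information that the data carry about their document. Throughout, $D\ge\max\{1,\log|\mathcal X|,\log K\}$.

## 4 The Value of Training-Time Access

### 4.1 Training with a Placebo Knowledge Base

The placebo of an aware learner $\mathcal A$ is the blind learner $\mathcal A'(X)=\mathcal A(X,S')$, where $S'$ is an independent copy of $S$ included in the seed. It has the same size as $\mathcal A$.

**Theorem 1.** *Consider any single-document task. Let $H\ge1$ be an integer, $L\ge1$, $0<\epsilon\le1/2$, and $\tau=\Pr(g_X(c)>L)$. If*

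$$K\ge D\,L^{1+1/H}\epsilon^{-5},$$

*then every aware learner satisfies*

$$\operatorname{acc}(\mathcal A)\le H\operatorname{acc}(\mathcal A')+8H\epsilon+\tau,$$

$$\operatorname{mem}(\mathcal A')\le\operatorname{mem}(\mathcal A)+(4\epsilon+\tau)D+h_2(\tau).$$

The proof in **Appendix A** shows more: a hint with $H$ possible values lets the placebo match the aware learner up to $8H\epsilon+\tau$. The hint roughly indicates the magnitude of the true document's score given the model.

### 4.2 Tasks That Attain the Bound

**Theorem 2.** *Fix an integer $H\ge2$ and $0<\gamma<1/(H-1)$. There are $\zeta>0$ and single-document tasks with $L\to\infty$, $K=\lfloor L^{1+\gamma}\rfloor$, $D=O(\log L)$ and $g_x(s)\in\{0,L\}$ such that:*

- *an aware learner of size $(1+o(1))\log L$ has accuracy $1-o(1)$;*
- *every blind learner of size at most $(1+\zeta)\log L$ has accuracy at most $1/H+o(1)$.*

In the construction (**Appendix B**), the training example is a path in a tree with $H$ levels. The candidate documents at each node determine a colouring of its outgoing edges. An aware learner stores the root and the colours along its path. A blind learner does not know the colourings, and can serve only one level.

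**Corollary 3.** *Fix $\gamma>0$ with $1/\gamma$ not an integer. For single-document tasks with $L\to\infty$, $K=L^{1+\gamma+o(1)}$, $D=L^{o(1)}$ and $\tau\to0$,*

$$\operatorname{acc}(\mathcal A)\le\lceil1/\gamma\rceil\operatorname{acc}(\mathcal A')+o(1).$$

*No smaller constant works for all such tasks, even if $\mathcal A'$ is replaced by the best blind learner of the same size.*

To see this, take $H=\lceil1/\gamma\rceil$ and $\epsilon=L^{-(\gamma-1/H)/6}$ in Theorem 1. Theorem 2 gives sharpness for $H\ge2$, and a constant reward gives it for $H=1$.

## 5 Consequences for Language Tasks

### 5.1 Next-Symbol Prediction

Consider $N$ references and $R\ge N$ further documents, all drawn independently from an arbitrary prior and listed in random order. Given these, the training blocks $X_j\sim W_j(\cdot\mid c_j)$ are independent. Write $g^j$ for the score associated with $W_j$.

At test time, draw a uniform $j$, a sequence $T\sim V(\cdot\mid c_j)$ of length $d$, and a uniform $t\in\{0,\dots,d-1\}$. The task is to predict $T_{t+1}$ from $(j,T_{\le t})$. Write $\operatorname{err}=1-\operatorname{acc}$ and $\operatorname{mem}=I(X;M\mid P,S)$.

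Choose integers $D_j\ge\max\{2,d,\log|\mathcal X_j|,\log K\}$, and put

$$k_j=4D_j^{11},\qquad \omega_j=\Pr\big(1\le K/k_j<g^j_{X_j}(c_j)\le Kk_j\big).$$

Thus $\omega_j$ accounts for blocks whose information lies within $O(\log D_j)$ bits of $\log K$.

A **retrieve-or-ignore** learner treats each block separately. If some document scores above $Kk_j$, it stores a pointer to the first document with the highest score. Otherwise it stores a blind encoding of $X_j$.

**Theorem 4.** *In this setting, for every aware learner $\mathcal A$ there is a retrieve-or-ignore learner $\mathcal B$ with*

$$\operatorname{err}(\mathcal B)\le\operatorname{err}(\mathcal A)+\frac1N\sum_j\Big(\omega_j+C\sqrt{\frac{\log D_j}{d}}\Big),$$

$$\operatorname{mem}(\mathcal B)\le\operatorname{mem}(\mathcal A)+\sum_j(4+\omega_jD_j),$$

*where $C$ is an absolute constant.*

The factor $H$ disappears because a short hint cannot improve many predictions along one sequence. The theorem assumes no independence between the symbols of a document.

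**Corollary 5.** *In the problem of Section 3.1, fix $\delta\in[0,1/2)$ and let $n=N\le R$, $d\ge2$ and $K\le2^d$.*

*(a) Every aware learner can be replaced by a retrieve-or-ignore learner that also stores the number of examples per subpopulation. Error increases by $O(\sqrt{\log d/d})$ and memorization by $O(n\log d)$.*

*(b) Suppose also that $\delta>0$ and $K=\lceil2^{\kappa d}\rceil$ for fixed $\kappa\in(0,1]$. There is $\epsilon_0>0$ such that, for large $d$, every aware learner with error within $\epsilon_0$ of the best aware learner memorizes $\Omega(n\log K)$ bits.*

*The constants depend only on $\delta$ and, in (b), on $\kappa$.*

Part (b) is a direct adaptation of the singleton argument of [2]. It shows that the overhead in (a) is of lower order in this regime. See **Appendix C** for the proofs.

### 5.2 Document Identification

We next model the reranker's task. Let $(c_0,X_0,Z_0)$ have a fixed law, with $X_0$ and $Z_0$ independent given $c_0$. Let $(c,X,Z)$ consist of $d$ independent copies, and require the answer to equal $c$. One may think of $X$ as a rationale and $Z$ as a later question. Put

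$$I_X=I(c_0;X_0),\qquad I_Z=I(c_0;Z_0),\qquad I_{XZ}=I(c_0;X_0,Z_0),$$

$$m(\kappa)=\inf\{I(X_0;U\mid c_0):\ U-X_0-(c_0,Z_0),\ \ I(c_0;U,Z_0)\ge\kappa\},$$

where the dashes denote a Markov chain.

**Theorem 6.** *Let $K=\lceil2^{\kappa d}\rceil$ with $I_Z<\kappa<I_{XZ}$. Among aware learners with accuracy tending to 1, the infimal asymptotic costs per symbol are:*

| Regime | Memorization | Size |
|---|---|---|
| $\kappa<I_X$ | $0$ | $\kappa-I_Z$ |
| $\kappa>I_X$ | $m(\kappa)$ | $\kappa-I_Z+m(\kappa)$ |

The new part is the lower bound in the second row for aware learners (**Appendix D**).

For example, let $c_0$ be a uniform bit and let $X_0$ flip it with probability $\delta\in(0,1/2)$. The strong data processing inequality $I(c_0;U)\le(1-2\delta)^2I(X_0;U)$ [14], together with $I(c_0;U)\ge I(c_0;U\mid Z_0)$, gives

$$m(\kappa)\ge\frac{4\delta(1-\delta)}{(1-2\delta)^2}(\kappa-I_Z).$$

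If $I_Z<I_X<I_{XZ}$, both costs therefore jump by $\Omega(d)$ bits as $\kappa$ crosses $I_X$.

## 6 Discussion

### 6.1 Comparison to Relay Coding

Theorem 6 can be read as a statement about a relay with a separate noiseless link to the receiver, where the two channel outputs are conditionally independent. For codebooks with i.i.d. symbols and $\kappa\ne I_X$, no relay strategy needs a smaller link rate than the better of decode-and-forward and compress-and-forward [15]. This answers the question of Wu and Xie [8] for message recovery in this setting. It does not determine relay capacity, which allows structured codebooks.

### 6.2 Failure Case Analysis

When $g\le L$ and $K\gg L$, the data $X$ are nearly independent of $S$, by the soft-covering principle [16]. One might conclude that reading $S$ is then useless. Theorem 2 refutes this. The KB barely changes the law of the examples, but it changes which examples can safely be mapped to the same model.

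### 6.3 Limitations

We assume independent documents and unrestricted computation, and the placebo's public seed can be large. Theorem 2 uses long, structured answers checked by a verifier, so we do not claim sharpness for multiple-choice questions. Its lower bound concerns model size. Theorem 4 preserves memorization but need not preserve total size. Corollary 5(b) uses noise and a stronger benchmark than [1].

## 7 Conclusion

For a random KB, we determined the worst-case value of reading the KB during training when the data cannot identify their document. It is an integer factor set by the ratio of $\log K$ to the information in the data. For long next-symbol tasks, the analysis of [1] can be improved through training-time access essentially only by replacing retrievable examples with pointers.

# Appendix

## A Proof of Theorem 1

We condition on the seed of $\mathcal A$, if any, and average over it at the end.

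### A.1 Notation

Write $\pi f=\mathbb E_{s\sim\pi}f(s)$ and $\pi_Sf=K^{-1}\sum_if(s_i)$. Let

$$\mathrm{Low}=\{g_X(c)\le L\},\qquad \bar g_x=g_x\mathbf 1\{g_x\le L\}.$$

An *encoder* is a kernel $a(m\mid x)$. For each $S$, the aware learner is an encoder $a_S$. Define

$$p_a(m)=\sum_xp(x)a(m\mid x),\qquad g_{a,m}=\sum_x\frac{p(x)a(m\mid x)}{p_a(m)}\,\bar g_x,$$

omitting messages with $p_a(m)=0$. Each $g_{a,m}$ belongs to the convex hull $\mathcal G$ of the $\bar g_x$. Every $g\in\mathcal G$ satisfies $0\le g\le L$ and $\pi g\le1$. When encoder $a$ is used,

$$\Pr(J=i,M=m,\mathrm{Low}\mid S)=\frac{p_a(m)g_{a,m}(s_i)}K,\qquad \sum_mp_a(m)g_{a,m}\le1.\tag{1}$$

For a map $\phi$ from test inputs to answers, let $u_\phi(s)=\mathbb E[u(\phi(Z),Y)\mid c=s]$. For $f\ge0$, put

$$F_S(f)=\max_\phi\pi_S(fu_\phi),\qquad \bar F(f)=\mathbb E_SF_S(f).$$

The functional $F_S$ is monotone and subadditive, and $|F_S(f)-F_S(f')|\le\pi_S|f-f'|$. By (1), the largest reward that can be collected on $\mathrm{Low}$, given $S$, is $\sum_mp_a(m)F_S(g_{a,m})$.

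We use the following standard consequence of Jensen's inequality. If $Q$ random variables each satisfy $\mathbb Ee^{\theta\xi_i}\le e^{\theta^2v}$ for some $\theta>0$, then

$$\mathbb E\max_i\xi_i\le(\ln Q)/\theta+\theta v.\tag{2}$$

### A.2 Concentration within One Range of Scores

**Lemma A.1.** *Let $0<\alpha<\beta\le L$, $0<\epsilon\le1/2$ and $(\beta/\alpha)LD\le\epsilon^4K$. Put $\psi(v)=\min(v,\beta)-\min(v,\alpha)$. Then*

$$\mathbb E_S\sup_a\sum_mp_a(m)\big[F_S(\psi\circ g_{a,m})-\bar F(\psi\circ g_{a,m})\big]\le7\epsilon.$$

*Proof.* **Approximation.** Let $r=\lceil L/(\alpha\epsilon^2)\rceil\le2L/(\alpha\epsilon^2)$. Given $g=\sum_x\mu(x)\bar g_x$, sample $x_1,\dots,x_r$ independently from $\mu$ and set $\hat g=r^{-1}\sum_l\bar g_{x_l}$. At each document, $\hat g$ has mean $g$ and variance at most $Lg/r\le\alpha\epsilon^2g$. We claim that, pointwise,

$$\mathbb E|\psi(\hat g)-\psi(g)|\le2\epsilon g.\tag{3}$$

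If $g\ge\alpha/2$, the left side is at most $\epsilon\sqrt{\alpha g}\le\sqrt2\epsilon g$, because $\psi$ is 1-Lipschitz. If $g<\alpha/2$, then $\psi(g)=0$ and

$$\psi(\hat g)\le(\hat g-g-\alpha/2)_+\le(\hat g-g)^2/(2\alpha).$$

The last expression has mean at most $\epsilon^2g/2$. This proves (3).

Let $\mathcal F$ be the set of all possible functions $\psi\circ\hat g$. It does not depend on $S$, and $|\mathcal F|\le2^{Dr}$. Apply (3) under both $\pi_S$ and $\pi$, and sum over $m$ using (1). The supremum in the lemma is then at most

$$4\epsilon+\max_{f\in\mathcal F}[F_S(f)-\bar F(f)].$$

**Concentration.** Each $f\in\mathcal F$ has $0\le f\le\beta$ and $\pi f\le1$. Deleting the $i$th summand from the definition of $F_S(f)$ gives a quantity independent of $s_i$ that differs from $F_S(f)$ by at most $f(s_i)/K$. Hence the $i$th Doob martingale difference of $F_S(f)$ has absolute value at most $2\beta/K$ and conditional variance at most $\pi(f^2)/K^2\le\beta/K^2$.

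Take $\theta=\epsilon K/\beta$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$\mathbb E\exp\big(\theta[F_S(f)-\bar F(f)]\big)\le\exp(\theta^2\beta/K).$$

By (2), the expected maximum is at most $Dr\beta/(\epsilon K)+\epsilon\le3\epsilon$. ∎

### A.3 Simulation with a Hint

**Proposition A.2.** *Under the assumptions of Theorem 1, let $M'=\mathcal A(X,S')$.*

*(a) There are a hint $G\in[H]$, generated from $(c,M',S')$, and a predictor $\varphi'$ such that*

$$\mathbb E[u(\varphi'(Z,M',S,S',G),Y)\mathbf 1_{\mathrm{Low}}]\ge\max_\varphi\mathbb E[u(\varphi(Z,M,S),Y)\mathbf 1_{\mathrm{Low}}]-8H\epsilon.$$

*(b) We have $\Pr(\mathrm{Low})\,I(X;M'\mid c,S',\mathrm{Low})\le\operatorname{mem}(\mathcal A)+4\epsilon D$.*

*Proof of (a).* Set $\alpha_h=\epsilon(L/\epsilon)^{h/H}$ and $\psi_h(v)=\min(v,\alpha_h)-\min(v,\alpha_{h-1})$. For $v\in[0,L]$,

$$v=\min(v,\epsilon)+\sum_{h=1}^H\psi_h(v).$$

Since $\alpha_h/\alpha_{h-1}\le L^{1/H}/\epsilon$, Lemma A.1 applies to every $\psi_h$. By subadditivity, the aware reward on $\mathrm{Low}$ is at most

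$$\epsilon+7H\epsilon+\mathbb E_{S'}\sum_{h,m}p_{a_{S'}}(m)\,\bar F(\psi_h\circ g_{a_{S'},m}).\tag{4}$$

Here we renamed $S$ as $S'$ after replacing $F_S$ by $\bar F$.

In the placebo experiment, put $v=g_{a_{S'},M'}(c)$. Choose $G=h$ with probability $\psi_h(v)/v$, where $0/0=0$, and assign any remaining probability to $G=1$. Optimize the predictor separately for each $(S,S',M',G)$. By (1) and the independence of $S$ and $S'$, its reward on $\mathrm{Low}$ is at least the expectation in (4).

*Proof of (b).* Let $w(s)=\Pr(\mathrm{Low}\mid c=s)$. For an encoder $a$, let $i_a(s)=w(s)I(X;M\mid c=s,\mathrm{Low})$. Expanding the mutual information gives

$$i_a=\sum_xp(x)\bar g_x\operatorname{kl}_a(x)-\sum_mp_a(m)g_{a,m}\log g_{a,m}+w\log w,\tag{5}$$

where $\operatorname{kl}_a(x)=D_{\mathrm{KL}}(a(\cdot\mid x)\|p_a)\in[0,\log(1/p(x))]$.

The event $\mathrm{Low}$ is determined by $(X,c)$, so $\operatorname{mem}(\mathcal A)\ge\mathbb E\,\pi_Si_{a_S}$. The left side of (b) equals $\mathbb E\,\pi i_{a_S}$. It remains to bound $\mathbb E(\pi-\pi_S)i_{a_S}$.

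The last term of (5) does not depend on $a$ and contributes zero. Since $\mathbb E|(\pi-\pi_S)\bar g_x|\le\sqrt{L/K}$, the first term contributes at most $D\sqrt{L/K}$.

For the middle term, put $\xi(v)=v\log\max(v,1/K)$. On $[0,L]$ we have $0\le\xi(v)-v\log v\le1/K$, and $\xi$ has Lipschitz constant at most $\log(eK)\le2D$. Let $\sigma_i$ be independent uniform signs. Symmetrization costs a factor 2, and the contraction principle [10] removes $\xi$ at the cost of its Lipschitz constant. Thus

$$\mathbb E\sup_{g\in\mathcal G}(\pi_S-\pi)(\xi\circ g)\le4D\,\mathbb E\max_x\frac1K\sum_i\sigma_i\bar g_x(s_i)\le8D\sqrt{DL/K}.$$

The last step is (2) with $v=L/K$ and $\theta=\sqrt{DK/L}\le K/L$. Adding all the terms gives at most $10D\sqrt{DL/K}\le10D\epsilon^{5/2}\le4\epsilon D$. ∎

*Proof of Theorem 1.* Rewards are nonnegative, so the hinted reward is at most the sum of the rewards of the $H$ predictors obtained by fixing the hint. Each of these is at most $\operatorname{acc}(\mathcal A')$. The aware reward outside $\mathrm{Low}$ is at most $\tau$, which proves the first claim.

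For the second, reveal $\mathbf 1_{\mathrm{Low}}$ at a cost of at most $h_2(\tau)$ bits. The complement of $\mathrm{Low}$ contributes at most $\tau D$, and (b) bounds the rest. ∎

## B Proof of Theorem 2

### B.1 Construction

Choose $\eta>0$ with $\gamma+\eta<1/(H-1)$, and let $L$ tend to infinity through primes. Put

$$\Delta=\lceil L^{\gamma+\eta}\rceil,\quad k=\lceil K/L\rceil,\quad q=\lceil\log L\rceil,\quad \lambda=L^{\eta/3},\quad \rho=L^{-2\eta/5},\quad \zeta=\eta/4.$$

Fix $E\subset\mathbb F_L$ of size $\Delta$. A *node of level $h\in[H]$* is a string in $\mathbb F_L\times E^{h-1}$. Its first symbol is its *root*.

**Documents.** A document is a tuple $(h,a,a_0,y)$. Its level $h$ is uniform in $[H]$. Given $h$, the entries $a\in\{1\}\times\mathbb F_L^{h-1}$, $a_0\in\mathbb F_L$ and $y\in[K^3]$ are independent and uniform. The document *fits* a node $v$ of level at least $h$ if $\sum_{i\le h}a_iv_i=a_0$.

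A random level-$h$ document fits a given level-$h$ node with probability $1/L$. It fits two given distinct level-$h$ nodes with probability at most $1/L^2$.

**Data.** The example $X$ is uniform among the $\Delta^{H-1}$ level-$H$ nodes that $c$ fits. Hence $p$ is uniform, $g_x(s)=L\,\mathbf 1\{s\text{ fits }x\}$, and we may take $D=O(\log L)$. The test input is empty and $Y=c$.

**Colourings.** For each set $B$ of at most $k$ documents, fix a map $\chi_B:E\to[q]$. Write $w_{B,\sigma}(e)=\mathbf 1\{\chi_B(e)=\sigma\}-1/q$. We require

$$\langle w_{B,\sigma},w_{B',\sigma'}\rangle\le\rho\Delta\qquad\text{for all }B\ne B'\text{ and all }\sigma,\sigma'.\tag{6}$$

For independent uniform colourings, Hoeffding's inequality bounds each failure probability by $e^{-\rho^2\Delta/2}$. There are $e^{O(k\log L)}$ constraints, and $\rho^2\Delta\ge L^{\gamma+\eta/5}\gg k\log L$. So suitable colourings exist for large $L$.

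**Answers.** An answer specifies a root $v_1$, colours $\sigma_1,\dots,\sigma_{H-1}$, and a set $B_v$ for each node $v$. The set $B_v$ consists of at most $k$ documents that have the same level as $v$ and fit $v$.

The specified root is *reached*. If a node $v$ of level $h<H$ is reached and $\chi_{B_v}(e)=\sigma_h$, then its child $(v,e)$ is reached. No other nodes are reached. The reward is 1 if $c\in B_v$ for some reached $v$, and 0 otherwise.

### B.2 The Aware Learner

Let $B_v$ be the set of documents in $S$ that have the level of $v$ and fit it. If there are more than $k$, use the empty set. Both learner and predictor can compute these sets.

The learner stores $X_1$ and $\sigma_h=\chi_{B_{X_{\le h}}}(X_{h+1})$ for $h<H$. This takes $\log L+(H-1)\log q$ bits, and every prefix of $X$ is reached.

The answer can fail only if at least $k$ other entries of $S$ have the level of $c$ and fit $X$. Their number is binomial with mean $(K-1)/(HL)\le k/2$. By Chebyshev's inequality, the failure probability is at most $2/k=o(1)$.

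### B.3 The Lower Bound for Blind Learners

Fix a blind learner with at most $L^{1+\zeta}$ outputs, its seed, and a deterministic predictor. Let $\Pr_0$ be the law under which $X\sim p$ and the pair $(X,M)$ is independent of $S$. Under the true law, $\Pr(J=i,X=x\mid S)=p(x)g_x(s_i)/K$. Therefore

$$\operatorname{acc}=\frac LK\,\mathbb E_0\,\#\{i:\ s_i\text{ fits }X\text{ and lies in }B_v\text{ for a reached }v\}.\tag{7}$$

We work under $\Pr_0$ from now on.

**Step 1: Nodes off the true path contribute little.** Fix $X$ and a root. Count the entries of $S$ that fit $X$ and also fit a node of their own level that has this root and is not a prefix of $X$. The count is binomial with mean at most $\mu=K\Delta^{H-1}/L^2=o(k)$. Its exponential moment is at most $e^{(e-1)\mu}$, so its expected maximum over all $L$ roots is at most $\ln L+(e-1)\mu=o(k)$. Such entries contribute $o(1)$ to (7).

**Step 2: Reduce to counting levels.** Call level $h$ *hit* if $X_{\le h}$ is reached and $B_{X_{\le h}}$ meets $S$. Every remaining entry in (7) belongs to a hit level. The number $N_h$ of level-$h$ entries fitting $X$ satisfies $\mathbb E_0|N_h-K/(HL)|\le\sqrt k$. Hence

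$$\operatorname{acc}\le\frac1H\,\mathbb E_0\,\#\{\text{hit levels}\}+o(1).$$

Every hit level $h$ other than the last satisfies the event

$$E_h=\{v_1=X_1,\ \ B_{X_{\le h}}\cap S\ne\emptyset,\ \ \chi_{B_{X_{\le h}}}(X_{h+1})=\sigma_h\}.$$

It suffices to prove $\Pr_0(E_h)=o(1)$ for each $h<H$.

**Step 3: A model that gives the root leaves the next symbol uncertain.** Let $\nu$ be the conditional law of $X_{h+1}$ given $(M,X_{\le h})$. Call $e$ *heavy* if $\nu(e)>\lambda/\Delta$. There are at most $\Delta/\lambda$ heavy symbols.

For fixed $S$ and $M=m$, at most $\Delta^{H-1}/\lambda$ strings $x$ have both the predicted root and a heavy symbol $x_{h+1}$. Each pair $(x,m)$ has probability at most $1/(L\Delta^{H-1})$. Summing over $m$,

$$\Pr_0(v_1=X_1,\ X_{h+1}\text{ heavy})\le L^\zeta/\lambda=o(1).$$

**Step 4: Few sets have a useful colouring.** Let $\nu'$ equal $\nu$ on non-heavy symbols and zero elsewhere, so that $\|\nu'\|_2^2\le\lambda/\Delta$. Call $B$ *aligned* if $\nu'(\chi_B^{-1}(\sigma))>2/q$ for some $\sigma$. In that case $\langle\nu',w_{B,\sigma}\rangle>1/q$.

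Suppose there are $t\ge1$ aligned sets. Sum the corresponding vectors and apply Cauchy–Schwarz and (6):

$$t/q<\sqrt{\lambda/\Delta}\,\sqrt{t\Delta+t^2\rho\Delta}.$$

Thus $q^{-2}<\lambda/t+\lambda\rho$. Since $\lambda\rho=L^{-\eta/15}\le1/(2q^2)$ for large $L$, we get $t<2q^2\lambda$.

The aligned sets are determined by $(M,X_{\le h})$ and so are independent of $S$. Every document has prior mass at most $K^{-3}$. The probability that some aligned set meets $S$ is therefore at most $2q^2\lambda k/K^2=o(1)$.

Finally, condition on $(M,X_{\le h},S)$. This fixes $B_{X_{\le h}}$ and $\sigma_h$, while $X_{h+1}$ still has law $\nu$. If that set is not aligned, the probability that $X_{h+1}$ is non-heavy and has colour $\sigma_h$ is at most $2/q$. Altogether,

$$\Pr_0(E_h)\le L^\zeta/\lambda+2q^2\lambda k/K^2+2/q=o(1).\qquad\blacksquare$$

## C Proofs for Next-Symbol Prediction

### C.1 Removing a Hint

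**Lemma C.1.** *Let $(O,G,T)$ be jointly distributed, where $G$ takes at most $Q$ values and $T$ has length $d$. Let $t\in\{0,\dots,d-1\}$ be uniform and independent of them. Withholding $G$ from the observations $(O,G,T_{\le t})$ lowers the best accuracy for $T_{t+1}$ by at most $\sqrt{\ln Q/(2d)}$.*

*Proof.* In nats, $\sum_tI(G;T_{t+1}\mid O,T_{\le t})\le\ln Q$. Replace $G$ by a fresh sample $\tilde G$ from its conditional law given $(O,T_{\le t})$. The KL divergence between the laws of $(t,O,T_{\le t+1},G)$ and $(t,O,T_{\le t+1},\tilde G)$ is at most $(\ln Q)/d$. Apply Pinsker's inequality. ∎

### C.2 Proof of Theorem 4

**Step 1: Isolate a subpopulation.** Put $K^\circ=\lceil K/2\rceil$. Since $R\ge N$, we have $K-K^\circ\ge N$. We define an aware single-document learner $\mathcal A_j$ with data $X_j$ and a KB $S^\circ$ of size $K^\circ$. Its seed contains the seed of $\mathcal A$ and:

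- $K-K^\circ$ independent documents, of which $N-1$ are designated as the other references;
- a uniform permutation that merges these documents with $S^\circ$ to form $S$;
- the blocks $X_{<j}$, drawn from their references.

It draws $X_{>j}$ privately and runs $\mathcal A$. The resulting $(P,S,X,M)$ has the original law, so $\operatorname{acc}(\mathcal A_j)$ is at least the accuracy of $\mathcal A$ on subpopulation $j$.

Given $(P,S,X_{<j})$ and the seed of $\mathcal A$, the way $S$ was split and permuted is independent of $(X_j,M)$. Suppressing that seed, the chain rule gives

$$\sum_j\operatorname{mem}(\mathcal A_j)=\sum_jI(X_j;M\mid P,S,X_{<j})=\operatorname{mem}(\mathcal A).\tag{8}$$

**Step 2: Define the new learner.** Fix $j$ and drop it from $D_j,k_j,\omega_j,g^j$. Suppose first that $K\ge k$. Set $L=K/k$, $H=D$ and $\epsilon=D^{-2}$. Since $L^{1/D}\le2$,

$$DL^{1+1/H}\epsilon^{-5}\le2D^{11}K/k\le K^\circ.$$

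Proposition A.2 therefore applies to $\mathcal A_j$. We use its placebo as the blind encoder, with independent randomness for different $j$.

Let $\mathrm{High}=\{g_{X_j}(c_j)>Kk\}$. Let $\mathrm{Bad}$ be the event that, after one copy of $c_j$ is removed, some document in $S$ scores above $Kk$. These documents are independent of $X_j$ and have mean score 1. Markov's inequality and a union bound give $\Pr(\mathrm{Bad})\le1/k$. Outside $\mathrm{Bad}$, the learner stores a pointer to $c_j$ on $\mathrm{High}$ and the blind encoding on $\mathrm{Low}$.

**Step 3: Accuracy.** Temporarily give the predictor the hint from Proposition A.2. Also give it one bit selecting the first or last $K^\circ$ entries of $S$, so that the selected block contains the position of $c_j$. After shuffling, this block has the law of $S^\circ$ jointly with $(c_j,X_j,T)$.

When a blind encoding is stored, use the hinted predictor with this block. When a pointer is stored, use the Bayes predictor for that document. Given $c_j$, the test sequence is independent of the training data and the KB. Thus no predictor beats the Bayes predictor for $c_j$ on $\mathrm{High}$.

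The resulting accuracy is at least $\operatorname{acc}(\mathcal A_j)-\omega-1/k-8/D$. By Lemma C.1, removing both hints costs at most $\sqrt{\ln(2D)/(2d)}$. Since $D\ge d$, this gives the stated error term.

**Step 4: Memorization.** Condition on $P$, $S$ and all seeds. The pairs consisting of $X_j$ and its stored value are then independent across $j$, so their mutual informations add.

Reveal which of $\mathrm{High}\setminus\mathrm{Bad}$, $\mathrm{Low}\setminus\mathrm{Bad}$ or the remainder occurs. This costs at most $\log3$ bits. The first event contributes no further information. The remainder contributes at most $(\omega+1/k)D$.

Under our conditioning, $\mathrm{Bad}$ is determined by $X_j$. By the chain rule, the contribution of $\mathrm{Low}\setminus\mathrm{Bad}$ is at most that of the blind encoding on all of $\mathrm{Low}$. Proposition A.2(b) bounds this by $\operatorname{mem}(\mathcal A_j)+4/D$. The total for $j$ is at most $\operatorname{mem}(\mathcal A_j)+4+\omega D$.

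**Step 5: Small KBs.** If $K<k$, use a constant blind encoder and take the position of $c_j$ as the hint. By Lemma C.1, the excess error is at most $\sqrt{\ln k/(2d)}=O(\sqrt{\log D/d})$. Outside $\mathrm{Bad}$, the stored value is either constant or a pointer to $c_j$. Memorization is therefore at most $\log3+D/k\le4$.

Averaging the errors and summing the memorization bounds with (8) completes the proof. ∎

### C.3 Proof of Corollary 5

**(a)** Condition on the counts $(n_j)$ and treat the interleaving of the examples as private randomness of $\mathcal A$. The counts are a function of $X$, so this does not increase its memorization. Storing them costs at most $\log\binom{2n-1}{n}\le2n$ bits. Apply Theorem 4 with $D_j=(n_j+1)(d+1)$.

We claim that $\omega_j=O(n_j\log D_j/d)$. If $n_j=0$, the score is 1 and $\omega_j=0$. Otherwise, take a union bound over which example is longest.

Fix that example, and imagine that all noise is drawn for the full $d$ positions. Condition on the other lengths, with maximum $\ell$ (zero if there are none), and on all symbols and noise up to position $\ell$. If the chosen example has length $\ell+v$ with $v\ge0$, the log score is a fixed number plus $v$ independent increments. Each increment equals $\log(2-2\delta)$ with probability $1-\delta$ and $\log(2\delta)$ with probability $\delta$.

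This walk has bounded steps and positive drift $1-h_2(\delta)$. Applying Hoeffding's inequality from its first visit shows that it visits any interval of width $w$ an expected $O_\delta(1+w)$ times. Here $w=2\log k_j$, and each length has probability $1/d$. This proves the claim.

Since $n_j\sim\mathrm{Bin}(N,1/N)$ has bounded moments, averaging Theorem 4 over the counts proves (a).

**(b)** Condition on all counts and lengths, and form the learners $\mathcal A_j$ of Step 1. Consider the subpopulations with exactly one example, of length $\ell\in[\kappa d/4,\kappa d/2]$. Their expected number is $\Omega(N)$.

Given $S^\circ$, the first $\ell$ symbols of $c_j$ are within expected total variation $\sqrt{2^\ell/K^\circ}=2^{-\Omega(d)}$ of uniform. Making them exactly uniform and independent of $S^\circ$ changes both $\operatorname{mem}(\mathcal A_j)$ and the error at each $t<\ell$ by $o(1)$.

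After this change, let $\eta_t$ be the probability that the prediction differs from the training symbol $X_j(t+1)$. The error at $t$ is $2\delta(1-\delta)+(1-2\delta)^2\eta_t$. The test prefix is independent of $(X_j,M)$ given the reference, so Fano's inequality gives

$$\operatorname{mem}(\mathcal A_j)\ge\sum_{t<\ell}\big(h_2(\delta)-h_2(\eta_t)\big)-o(1).$$

The best aware learner is optimal at every pair $(j,t)$. At the selected pairs its error is at most $2\delta(1-\delta)$, since it could copy the training symbol. These pairs form a constant fraction of all pairs in expectation, so the average of $\eta_t$ over them is $O(\epsilon_0)+o(1)$. For small $\epsilon_0$, concavity of $h_2$ and (8) give $\operatorname{mem}(\mathcal A)=\Omega(Nd)=\Omega(n\log K)$. ∎

## D Proof of Theorem 6

Since $\kappa<I_{XZ}$, the rate $\kappa$ is below the entropy of $c_0$. Hence $c$ occurs only once in $S$ with probability $1-o(1)$, and recovering $c$ also recovers $J$.

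**The case $\kappa<I_X$.** By joint typicality, the learner finds $c$ with probability $1-o(1)$. For small $\eta>0$, it stores a public random hash of its estimate, of length $(\kappa-I_Z+\eta)d$. The hash and joint typicality with $Z$ identify $c$ with probability $1-o(1)$. With that probability the stored value is the hash of $c$, so Fano's inequality bounds memorization by $o(d)$.

Conversely, Fano's inequality shows that a successful learner of size $b$ satisfies

$$\kappa d-o(d)\le I(J;M,Z\mid S,\text{seed})\le dI_Z+b.$$

**The lower bound for $\kappa>I_X$.** Choose constants $\eta>0$ and $H$ with $(1+1/H)(I_X+\eta)<\kappa$. Take $L=2^{d(I_X+\eta)}$, $\epsilon=1/d$ and $D=O(d)$. The hypothesis of Theorem 1 holds for large $d$, and $\tau\to0$ by the law of large numbers.

Let $\tilde M$ be the placebo's output together with its seed. By Proposition A.2(a), $J$ can be recovered with probability $1-o(1)$ from $(\tilde M,Z,S)$ and a hint of $\log H=O(1)$ bits. Fano's inequality and Theorem 1 give

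$$I(c;\tilde M,Z)\ge I(J;\tilde M,Z\mid S)\ge\kappa d-o(d),\qquad I(X;\tilde M\mid c)\le\operatorname{mem}(\mathcal A)+o(d).\tag{9}$$

The first inequality holds because $(\tilde M,Z)$ depends on $(J,S)$ only through $c$.

We now use the standard reduction to one symbol for blind encoders (cf. [6, 7]). Subscripts denote coordinates here. Put $U_i=(\tilde M,X_{<i},c_{\ne i})$, so that $U_i-X_i-(c_i,Z_i)$ is a Markov chain. The chain rule and independence of coordinates give

$$I(X;\tilde M\mid c)=\sum_iI(X_i;U_i\mid c_i),\qquad I(c;\tilde M,Z)\le\sum_iI(c_i;U_i,Z_i).$$

For the inequality, note that $Z_{\ne i}$ is generated from $c_{\ne i}$ by independent noise.

Mixing test channels shows that $m$ is convex. It is finite on $(I_Z,I_{XZ})$ and hence continuous there. Taking $U=(i,U_i)$ with uniform $i$ and using (9), we obtain $I(X;\tilde M\mid c)\ge d\,m(\kappa)-o(d)$. Together with (9), this proves the memorization bound. The placebo has the same size $b$ as $\mathcal A$, so

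$$b\ge I(X;\tilde M\mid Z)=I(c;\tilde M\mid Z)+I(X;\tilde M\mid c)\ge d\big(\kappa-I_Z+m(\kappa)\big)-o(d).$$

**The upper bound for $\kappa>I_X$.** Fix $\eta>0$. By continuity of $m$, and by erasing $U$ with a suitable probability if necessary, choose $U$ with

$$\kappa<I(c_0;U,Z_0)\le\kappa+\eta,\qquad I(X_0;U\mid c_0)\le m(\kappa)+\eta.$$

Passing each symbol of $X$ through this channel memorizes $d\,I(X_0;U\mid c_0)$ bits. Shannon's random coding theorem then identifies $c$ with vanishing error.

For size, use compress-and-forward [15]. With an i.i.d. codebook and an encoder independent of it, this scheme has vanishing error whenever $\kappa<I(c_0;U,Z_0)$ and the number of stored bits per symbol exceeds $I(X_0;U\mid Z_0)$. Finally,

$$I(X_0;U\mid Z_0)=I(c_0;U,Z_0)-I_Z+I(X_0;U\mid c_0)\le\kappa-I_Z+m(\kappa)+2\eta.$$

Letting $\eta\to0$ completes the proof. ∎
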